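# Global rates for the MLE in multivariate deconvolution: a curved noise support can destroy the cube root

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deconvolution in dimension $d\ge2$ for a signal with bounded support and a known noise density that is smooth and positive on a convex body and zero outside it. In the plane, let this density decrease in each coordinate on the positive quadrant, and let its support have a piecewise smooth boundary. Then the minimax $L_2$ rate for the distribution function is $n^{-1/3}$. The nonparametric maximum likelihood estimator attains this rate if the support is a polygon. Otherwise its worst-case rate is $n^{-3/10}$, although it is minimax for the sampling density. Under three conditions on the Fourier transform of the noise, which can be met in every dimension, its worst-case rate is $n^{-(d+1)/(4d+2)}$, while the minimax rate remains $n^{-1/3}$. Under the same conditions we determine its rate, again slower than $n^{-1/3}$, at certain fixed singular distributions. All rates are up to factors $n^{o(1)}$.

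## 1 Introduction

Suppose that we observe $Z_i=X_i+Y_i$ for $i=1,\dots,n$. The $X_i$ are iid random vectors in $\mathbb R^d$ with unknown distribution function $F_0$. The $Y_i$ are iid with known density $g$ and independent of the $X_i$. The aim is to recover $F_0$.

The classical approach is Fourier inversion, whose accuracy is governed by the decay of the characteristic function of the noise. See Carroll and Hall (1988) and Fan (1991) for densities and Hall and Lahiri (2008) for distribution functions. Rousseau and Scricciolo (2024) treat multivariate noise with independent coordinates.

The nonparametric maximum likelihood estimator (MLE) $\hat F_n$ needs no bandwidth, and the basic question is whether it finds the best rate by itself. Donauer, Groeneboom and Jongbloed (2009) considered bounded, decreasing, compactly supported densities $g$ in dimension one. Under further regularity conditions they proved the $L_2$ rate $n^{-1/3}$, by bounding the Hellinger error of the fitted sampling density and then inverting the convolution.

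There are good reasons to expect the same rate in higher dimensions. The entropy of the class of distribution functions depends on $d$ only through logarithmic factors (Blei, Gao and Li, 2007), and for multivariate current status data the MLE keeps the cube root up to such factors (Gao and Wellner, 2013). Recent work on smooth mixtures also supports the optimality of the MLE, both globally (Wang and Li, 2026) and locally (Han, Martínez León and Qian, 2026).

We show that this expectation can fail, and identify when it does in the plane. Throughout, $F_0$ has bounded support and $g$ is smooth and positive on a convex body $B$ and zero elsewhere. Rates in this introduction ignore factors $n^{o(1)}$. If $d=2$, $g$ decreases in each coordinate on the positive quadrant and $\partial B$ is piecewise smooth, then the MLE attains the minimax rate $n^{-1/3}$ if and only if $B$ is a polygon. For all other such $B$ its worst-case rate is $n^{-3/10}$. Under conditions (G1)–(G3) below, the worst-case rate in dimension $d$ is $n^{-(d+1)/(4d+2)}$. So the two-step bound is sharp for the MLE, even though it is not the minimax rate.

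The loss already occurs at simple fixed distributions. Let $Y_i$ be uniform on a quarter disc of radius 2, and let $X_i$ be uniform on the two diagonals of the unit square. Then the MLE converges at rate $n^{-9/28}$. If the observations outside a certain square are censored, maximum likelihood over distributions on the unit square achieves the faster rate $n^{-1/3}$.

The reason is that curvature of $\partial B$ lets a diffuse mixing distribution fit more sampling noise than a concentrated one. Corners of $B$ create a direction in which mass can be spread with very little effect on the sampling density. The MLE therefore smears a concentrated $F_0$ in that direction.

Birgé and Massart (1993) showed that minimum contrast estimators can be suboptimal in very large models. The drift of a least squares estimator towards more complex parts of a convex model underlies the lower bounds of Chatterjee (2014) and Kur, Gao, Guntuboyina and Sen (2024), and our argument uses the same principle. In those papers the estimator is suboptimal in the metric in which it is fitted. Here it is optimal in that metric, and the loss appears only after inversion.

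In Section 2 we derive the Hellinger rate (Theorem 2), the minimax rate for $F_0$ (Theorem 5), the rate of the MLE at fixed distributions (Theorem 7) and its worst-case rate (Theorem 9). The lemmas are proved in Section 3. We do not treat polytopes in dimension $d\ge3$, and we claim no lower bound at a fixed $F_0$ with a smooth density.

## 2 Global Rates of Convergence

Let $d\ge2$ and let $B\subset\mathbb R^d$ be compact and convex with nonempty interior. We assume throughout that
$$g=\varphi1_B,\qquad \varphi\in C^\infty(\mathbb R^d),\qquad \varphi>0\text{ on }B.$$
Distributions are identified with their distribution functions. The true $F_0$ belongs to the class $\mathcal F_0$ of all distributions on $[0,S_0]^d$, where $0<S_0<\infty$. Write $h_F=g*dF$ and $h_0=h_{F_0}$.

The MLE $\hat F_n$ is any maximizer of
$$\Lambda_n(F)=\sum_{i=1}^n\log\frac{h_F(Z_i)}{h_0(Z_i)}$$
over all distributions on a fixed closed set containing $[0,S_0]^d$, for instance $\mathbb R^d$ or $[0,S_0]^d$ itself. We put $\hat h_n=h_{\hat F_n}$.

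Mass outside $\bigcup_i(Z_i-B)$ only lowers the likelihood. Hence $\hat F_n$ belongs to the class $\mathcal F$ of distributions on a fixed cube $K\supset[0,S_0]^d+B-B$. A maximizer exists because $g$ is upper semicontinuous, and our results hold for every choice of it.

Fix a cube $Q$ containing the unit neighborhoods of $K$ and $K+B$. Let $\|\cdot\|$ be the norm of $L_2(Q)$, and let $d_H^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2$. Since $g$ is bounded, $\|h_F-h_{F'}\|\le Cd_H(h_F,h_{F'})$. Positive constants $c,C$ may change from line to line. They depend on $d,g,S_0,K,Q$, and in Theorem 7 and Lemma 8 also on $F_0$. The sample size is always taken large enough.

Let $\hat g(\omega)=\int e^{-i\omega\cdot y}g(y)\,dy$ and $w(\omega)=\prod_j(1+|\omega_j|)^{-1}$. We use three conditions.

- **(G1)** For some $m$, $\max_{|\alpha|\le m}|\partial^\alpha\hat g(\omega)|\ge c\,w(\omega)$ for all $\omega$.
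- **(G2)** On some nonempty open cone, $|\hat g(\omega)|\asymp|\omega|^{-(d+1)/2}$ for large $|\omega|$.
- **(G3)** On an open cone containing a unit vector $\theta$, $|\hat g(\omega)|\le C|\omega|^{-d}$.

They reflect, respectively, a corner of $B$ shaped like an orthant, a curved piece of $\partial B$, and a direction in which only corners contribute.

**Lemma 1**

*(a) Let $d=2$, let $g$ be supported in $[0,\infty)^2$ and nonincreasing in each coordinate there, and let $\partial B$ consist of finitely many closed regular $C^\infty$ arcs. Then (G1) holds, and (G3) holds with $\theta=(1,-1)/\sqrt2$. If $B$ is not a polygon, (G2) holds as well.*

*(b) For every $d\ge2$, (G1)–(G3) hold if $B=\{y\in[0,\infty)^d:\sum_j(y_j+3d)^2\le d(3d+1)^2\}$.*

We begin with the sampling density.

**Theorem 2** *Let $\varepsilon_n=n^{-(d+1)/(4d+2)}$. Then*
$$\sup_{F_0\in\mathcal F_0}\mathbb P\big(d_H(\hat h_n,h_0)>C\varepsilon_n(\log n)^{3/2}\big)\le 2/n.$$
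*Under (G2), every estimator $\tilde h_n$ satisfies $\sup_{F_0\in\mathcal F_0}\mathbb P(d_H(\tilde h_n,h_0)\ge c\varepsilon_n)\ge c$.*

As in the one-dimensional problem, $h_0$ can be arbitrarily small, so entropy bounds for $h_F$ do not transfer directly to $\sqrt{h_F}$. Later we also need a bound that improves when $F$ is concentrated. The next lemma meets both needs through the quantization error
$$q_N(F)=\inf_{\mathcal C\subset\mathbb R^d,\ |\mathcal C|\le N}\int\operatorname{dist}(x,\mathcal C)\,dF(x).$$

**Lemma 3** *For each $F_0\in\mathcal F_0$, with probability at least $1-2/n$, all $F\in\mathcal F$ and $1\le N\le n$ satisfy*
$$\Lambda_n(F)+\frac n4d_H^2(h_F,h_0)\le C(\log n)^3\Big(N+\frac{n\,q_N(F)}N\Big).$$

**PROOF.** (Theorem 2) A regular grid shows that $q_N(F)\le CN^{-1/d}$. Since $\Lambda_n(\hat F_n)\ge0$, the upper bound follows from Lemma 3 with $N=\lceil n^{d/(2d+1)}\rceil$.

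For the lower bound, let $F_*$ be uniform on $[0,S_0]^d$ and let $U$ be a closed ball in the interior of this cube. Then $h_{F_*}\ge c$ on $U+B$. Put $r=n^{-1/(2d+1)}$, and take the $M\asymp r^{-d}$ functions $\psi_j$ of Lemma 13 whose centers $rj$ lie in the concentric ball of half the radius.

For signs $e_j$ and a small constant $b$, add the density $b\sum_je_j\psi_j1_U$ to $F_*$ and normalize. Call the resulting sampling density $h_e$. Truncation to $U$ and normalization cause errors smaller than any power of $1/n$. By Lemma 13, $\|h_e-h_{e'}\|^2$ is therefore comparable to $b^2/n$ times the number of differing signs.

The Kullback–Leibler divergences between the laws of the samples are thus at most $Cb^2M$. By the Varshamov–Gilbert lemma, $e^{cM}$ of the $h_e$ are separated by $cb\sqrt{M/n}\asymp b\varepsilon_n$ in Hellinger distance. Fano's inequality gives the result (Tsybakov, 2009, Lemma 2.9 and Theorem 2.5). ∎

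The following inequality takes the place of the resolvent used in dimension one. It allows $\hat g$ to have zeros.

**Lemma 4** *Under (G1), for every $\eta\in(0,1)$ and all $F,F'\in\mathcal F$,*
$$\|F-F'\|\le C_\eta\,d_H(h_F,h_{F'})^{1-\eta}.$$

Define the *worst-case exponent* of an estimator $\tilde F_n$ as the supremum of all $a$ for which
$$\sup_{F_0\in\mathcal F_0}\mathbb P\big(\|\tilde F_n-F_0\|>n^{-a}\big)\to0 .$$
Under (G1), Theorem 2 and Lemma 4 show that the MLE has worst-case exponent at least $(d+1)/(4d+2)$. The best possible exponent does not depend on $d$.

**Theorem 5** *No estimator has worst-case exponent greater than $1/3$. Under (G1), for every $\eta>0$ some estimator with values in $\mathcal F_0$ has worst-case exponent at least $1/3-\eta$.*

**PROOF.** Put $r=n^{-1/3}$ and take $F_*$ and $U$ as above. Consider
$$F_e(x)=F_*(x)+br\sum_je_j\,\zeta(x_1/r-j)\,\chi(x_2,\dots,x_d).$$
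Here $\zeta\in C_c^\infty(0,1)$ and $\chi\in C_c^\infty(\mathbb R^{d-1})$ are fixed and nonzero, and the sum has of order $1/r$ terms, all supported in $U$. For small $b$ the density of $F_e$ is at least half that of $F_*$.

We have $h_{F_e}-h_{F_{e'}}=(\partial_1g)*\partial_2\cdots\partial_d(F_e-F_{e'})$, and $\partial_1g$ is a finite measure. The Kullback–Leibler divergences are therefore at most $Cnb^2r^2=Cb^2/r$. Among the $F_e$ there are $e^{c/r}$ at mutual distance at least $cbr$. Fano's inequality proves the first claim.

For the second claim, let $\eta<1/3$. We use two known facts.

- The distribution functions on a cube have $L_2$ entropy at most $C\varepsilon^{-1}(\log(1/\varepsilon))^d$ (Blei, Gao and Li, 2007).
- Two convex sets of densities at Hellinger distance $\rho$ can be tested against each other with all error probabilities at most $e^{-n\rho^2}$. This is due to Le Cam and Birgé; see Le Cam (1986, Chapter 16), whose construction of estimators from tests we follow.

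Take an $r$-net $F_1,\dots,F_M$ of $\mathcal F_0$ with $\log M\le Cn^{1/3}(\log n)^d$. The sets $\mathcal P_i=\{h_F:F\in\mathcal F_0,\ \|F-F_i\|\le r\}$ are convex. Call $i$ and $j$ distant if $\|F_i-F_j\|>n^\eta r$. By Lemma 4, $\mathcal P_i$ and $\mathcal P_j$ are then at Hellinger distance at least $n^{\eta/2}r$.

Test all distant pairs, and choose an $F_i$ that wins all its tests, or $F_1$ if there is none. If $\|F_0-F_{i_0}\|\le r$, then $i_0$ wins all its tests with probability at least $1-M\exp(-n^{1/3+\eta})$. In that case the chosen index is not distant from $i_0$, and the error is at most $(n^\eta+1)r$. ∎

We now describe distributions at which the MLE is slower. Take $\theta$ from (G3) and write $x=s\theta+x'$ with $x'\perp\theta$. Let $\lambda$ be Lebesgue measure in $x'$. For $0<\kappa\le1$, call $F_0\in\mathcal F_0$ *$\kappa$-layered* if it has the following properties.

- **(L1)** The $t$-neighborhood of $A=\operatorname{supp}F_0$ has volume at most $Ct^\kappa$ for $0<t\le1$.
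- **(L2)** $F_0\ge\sigma\otimes\lambda$ as measures near some $x_0\in(0,S_0)^d$. Here $\sigma$ is a measure on $\mathbb R$ with compact support $E\ni\theta\cdot x_0$, and $\sigma([s-t,s+t])\asymp t^{1-\kappa}$ for $s\in E$ and $0<t\le1$.
- **(L3)** $F_0$ gives positive mass to $z-\operatorname{int}B$ for every $z\in x_0+B$.

**Remark 6** Such distributions exist for every $\kappa\in(0,1)$. Take the natural measure $\sigma$ on a self-similar Cantor set $E$ of dimension $1-\kappa$, placed so that $E$ accumulates at $\theta\cdot x_0$ from both sides. Restrict $\sigma\otimes\lambda$ to a small open ball around $x_0$ and normalize. For (L3), note that the intersection of this ball with $z-\operatorname{int}B$ is open and convex, with $x_0$ in its closure. Its projection on $\theta$ therefore meets $E$.

If $B$ is a quarter disc, the uniform distribution on the two diagonals of $[0,1]^2$ is 1-layered. Here $x_0$ is the center of the square and $\sigma$ is a point mass. Property (L3) holds because from every point of $B$ one of the directions $(\pm1,\pm1)$ leads into $\operatorname{int}B$.

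Let $\Delta(F)=\int\operatorname{dist}(x,A)\,dF(x)$, which measures how far $F$ spreads beyond the true support.

**Theorem 7** *Assume (G1)–(G3). Let $F_0$ be $\kappa$-layered, where either $0<\kappa<1$, or $\kappa=1$ and $d=2$. Put*
$$\beta=\frac{d+1}{2d(2d+1)-2\kappa(d+1)},\qquad\gamma=\Big(d-\frac\kappa2\Big)\beta .$$
*Then $\gamma<1/3$ and*
$$\|\hat F_n-F_0\|=n^{-\gamma+o_p(1)},\qquad d_H(\hat h_n,h_0)=n^{-\gamma+o_p(1)},\qquad\Delta(\hat F_n)=n^{-\beta+o_p(1)}.$$

For the two diagonals, $\beta=3/14$ and $\gamma=9/28$. The proof compares two quantities. Spreading the layers of $F_0$ to thickness $\delta$ costs at most of order $n\delta^{2d-\kappa}$ in log likelihood, and it allows a gain of order
$$\Gamma_n(\delta)=(n^d\delta^\kappa)^{1/(2d+1)}.$$
The two agree at $\delta_n=n^{-\beta}$. We will also use the scale $r=(\delta^{2\kappa}/n)^{1/(2d+1)}$, for which
$$\Gamma_n(\delta)=\delta^\kappa r^{-d}=\sqrt{nr}.\tag{1}$$
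We have $r\le\delta$ exactly when $\delta\ge\delta_{\min}=n^{-1/(2d+1-2\kappa)}$. Since $d>1$, we have $\beta(2d+1-2\kappa)<1$, so $\delta_n/\delta_{\min}$ is a positive power of $n$.

**Lemma 8** *Under the assumptions of Theorem 7, $\mathbb P(\Lambda_n(\hat F_n)\ge c\,\Gamma_n(\delta_n))\to1$.*

**PROOF.** (Theorem 7) The inequality $\gamma<1/3$ is equivalent to $\kappa(d+1)<2d(d-1)$, which holds for $d\ge2$.

First we bound $\Delta$ by the $L_2$ error. For $t\le1$ choose a smooth $\zeta_t$ with values in $[0,1]$ that equals one on $A$, vanishes outside its $t$-neighborhood, and satisfies $|\partial_1\cdots\partial_d\zeta_t|\le Ct^{-d}$. Integration by parts and (L1) give, for $F\in\mathcal F$,
$$F\{x:\operatorname{dist}(x,A)>t\}\le\int\zeta_t\,d(F_0-F)\le Ct^{\kappa/2-d}\|F-F_0\|.$$
The left side is also at most one, and it vanishes for $t>\operatorname{diam}K$. Since $d-\kappa/2>1$, integration over $t$ yields
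$$\Delta(F)^{d-\kappa/2}\le C\|F-F_0\|.\tag{2}$$

Next suppose that $\Delta(F)\le\delta$, where $\delta_{\min}\le\delta\le\operatorname{diam}K$. For $k=0,1,\dots$, until $2^k\delta\ge\operatorname{diam}K$, cover the $2^k\delta$-neighborhood of $A$ by balls of radius $2^kr$. By (L1) and $r\le\delta$, this takes at most $C2^{-k(d-\kappa)}\delta^\kappa r^{-d}$ balls. In total we use at most $N=\lceil C\Gamma_n(\delta)\rceil$ centers.

Every $x\in K$ lies within $r(1+2\operatorname{dist}(x,A)/\delta)$ of a center, so $q_N(F)\le3r$. By (1),
$$N+nq_N(F)/N\le C\Gamma_n(\delta).$$

Apply this to $\hat F_n$ with $\hat\delta=\max\{\delta_{\min},\Delta(\hat F_n)\}$. By Lemmas 3 and 8, with probability tending to one,
$$c\,\Gamma_n(\delta_n)+\frac n4d_H^2(\hat h_n,h_0)\le C(\log n)^3\,\Gamma_n(\hat\delta).\tag{3}$$
The first term forces $\hat\delta\ge\delta_n(\log n)^{-C}$. Hence $\hat\delta=\Delta(\hat F_n)$, and (2) gives $\|\hat F_n-F_0\|\ge n^{-1/2}$.

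For any small $\eta>0$, Lemma 4 now gives $d_H(\hat h_n,h_0)\ge n^{-\eta}\|\hat F_n-F_0\|$. Together with (2) and (3),
$$cn^{1-2\eta}\hat\delta^{2d-\kappa}\le n^{1-2\eta}\|\hat F_n-F_0\|^2\le nd_H^2(\hat h_n,h_0)\le C(\log n)^3\Gamma_n(\hat\delta).$$
The outer terms show that $(\hat\delta/\delta_n)^{2d-\kappa-\kappa/(2d+1)}\le Cn^{2\eta}(\log n)^3$. Thus $\hat\delta=\delta_nn^{O(\eta)}$, and every term in the display equals $n^{1-2\gamma+O(\eta)}$. Since $\eta$ is arbitrary, the theorem follows. ∎

**Theorem 9**

*(a) Under (G1)–(G3), the worst-case exponent of the MLE equals $(d+1)/(4d+2)$, whereas the supremum over all estimators is $1/3$.*

*(b) For the planar decreasing densities of Lemma 1(a), the supremum over all estimators is $1/3$. The worst-case exponent of the MLE is $1/3$ if $B$ is a polygon and $3/10$ otherwise.*

**PROOF.** We have seen that the exponent of the MLE is at least $(d+1)/(4d+2)$. By Theorem 7 and Remark 6 it is at most $\gamma$ for every $\kappa\in(0,1)$, and $\gamma\to(d+1)/(4d+2)$ as $\kappa\to0$. With Theorem 5 and Lemma 1, this proves everything except the rate of the MLE for polygons.

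Let $H_{[\,]}(\varepsilon,\cdot)$ denote $L_2$ entropy with bracketing. Theorem 7.4 of van de Geer (2000) has the following consequence. If the square roots of the densities in a model have $H_{[\,]}(\varepsilon,\cdot)\le C\varepsilon^{-p}$ with $p<2$, then the MLE has Hellinger error $O_p(n^{-1/(2+p)})$, uniformly over the model. For polygons, Lemma 14(b) verifies this for every $p>1$. Lemma 4 completes the proof. ∎

**Remark 10** Let $g$ be uniform on the quarter disc of radius 2, let $S_0=1$, and maximize all likelihoods over $\mathcal F_0$. On $Q_0=[0,\sqrt2]^2$ we have $h_F=F/\pi$. Suppose that the observations outside $Q_0$ are only counted.

Lemma 14(a), with a grid for the censoring probability, shows that the MLE from these censored data has Hellinger error $O_p(n^{-1/3+\eta})$ for every $\eta>0$, uniformly in $F_0$. Its $L_2(Q_0)$ error obeys the same bound. So does its $L_2(Q)$ error, because members of $\mathcal F_0$ vanish outside the quadrant and do not depend on $x_j$ for $x_j\ge1$. Censoring thus raises the worst-case exponent from $3/10$ to $1/3$.

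This contrasts with univariate Gaussian and Poisson mixtures, where the complete-data MLE is nearly minimax for the sampling density on each fixed interval (Han, Martínez León and Qian, 2026).

**Remark 11** The same loss occurs in the Wasserstein distance $W_1$. Cutting off a Lipschitz test function outside $K$ and mollifying it at scale $t$ gives $W_1(F,F_0)\le Ct+Ct^{1-d}\|F-F_0\|$. Hence
$$\Delta(F)\le W_1(F,F_0)\le C\|F-F_0\|^{1/d}.$$
Under (G1)–(G3), letting $\kappa\to0$ in Theorem 7 shows that the worst-case $W_1$ exponent of the MLE is $(d+1)/(d(4d+2))$. By Theorem 5, every exponent below $1/(3d)$ is attainable.

## 3 Proofs and Technical Lemmas

Let $D_\rho=\{y:\operatorname{dist}(y,\partial B)\le\rho\}$. For bounded $\rho$ its volume is at most $C\rho$. We use two elementary inequalities. For $a_i\ge0$ and $t>0$,
$$\sum_i\frac{a_i}{t+\sum_{l\le i}a_l}\le\log\Big(1+\frac1t\sum_ia_i\Big).\tag{4}$$
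For a function $V$ with values in $[0,1]$, the bound $e^V\le1+2V$ gives
$$\mathbb P\Big(\sum_iV(Z_i)\ge2n\int Vh_0+x\Big)\le e^{-x}.\tag{5}$$

The first lemma replaces a lower bound on the sampling density.

**Lemma 12** *For every measure $\mu$ on $K$ of mass at most 2, $\rho>0$ and $0<t\le1/2$,*
$$\int_Q\min\Big\{1,\frac{\mu(z-D_\rho)}{\mu(z-B)+t}\Big\}\,dz\le C\rho\log(1/t).$$

**PROOF.** Let $B$ contain the ball with center $y_0$ and radius $4s$. We may assume $\rho\le s$. Cover $\partial B$ by finitely many pieces, each within distance $s$ of a point $b\in\partial B$. It suffices to prove the bound with $D_\rho$ replaced by the closed $\rho$-neighborhood $O$ of one piece.

Put $v=y_0-b$. If $y$ lies in the piece and $0\le\tau\le1$, then by convexity $B$ contains the ball with center $y+\tau v$ and radius $3\tau s$. Hence $O+\tau v\subset B\setminus D_\rho$ for $\rho/s\le\tau\le1$. With $u=\rho v/s$ and $J=\lfloor s/\rho\rfloor$, the sets $O+ju$, $0\le j\le J$, are therefore disjoint, and they lie in $B$ for $j\ge1$.

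Write $a(z)=\mu(z-O)$. For each $0\le i\le J$, the integral in question is at most
$$2\int\frac{a(z)\,dz}{t+\sum_{j=0}^ia(z-ju)}=2\int\frac{a(z+iu)\,dz}{t+\sum_{l=0}^ia(z+lu)}.$$
Average over $i$ and apply (4). The integrands vanish outside a fixed bounded set, $\sum_la(z+lu)\le2$ by disjointness, and $J+1\ge s/\rho$. ∎

The next proof replaces $F$ by a random discrete distribution. Stratified sampling of this kind was used for $L_2$ approximation by Makovoz (1996), and sampling arguments for mixture likelihoods appear in Li and Barron (2000).

**PROOF.** (Lemma 3) Put $t=1/n$, $h=h_F$ and $q=q_N(F)$. Fix an $n^{-2}$-dense grid in $K$ with at most $Cn^{2d}$ points. Choose a set $\mathcal C$ of at most $N$ grid points with $\int\operatorname{dist}(x,\mathcal C)\,dF\le q+2n^{-2}$.

Let $\rho_k=2^kn^{-2}$. Assign $x\in K$ to the cell $(a,k)$, where $a$ is its nearest point in $\mathcal C$, with ties broken in a fixed order, and $k\ge0$ is minimal with $|x-a|\le\rho_k$. Only $O(\log n)$ values of $k$ occur. Let $p_{ak}$ be the $F$-mass of the cell, let $\mu_k$ put mass $p_{ak}$ at each $a$, and let $m_k=\sum_ap_{ak}$. Then
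$$\sum_km_k\rho_k\le2q+5n^{-2}.$$

From each cell with $p_{ak}>0$ draw $\lceil Np_{ak}/m_k\rceil$ independent points according to $F$ conditioned on that cell, and divide $p_{ak}$ equally among them. The resulting distribution $F'$ has at most $CN\log n$ atoms. With $\mathbb E'$ denoting expectation over these draws, $h'=h_{F'}$ satisfies $\mathbb E'h'=h$.

*Variance.* If $X_{ak}$ is one draw from the cell $(a,k)$, then
$$\operatorname{Var}'h'(z)\le\sum_k\frac{m_k}N\sum_ap_{ak}\operatorname{Var}'g(z-X_{ak}).$$
We always have $\operatorname{Var}'g(z-X_{ak})\le C\,\mathbb E'g(z-X_{ak})$. If $z-a\notin D_{\rho_k}$, this bound gains a factor $\rho_k$, because $g$ is Lipschitz and bounded below on $B$. With $o_k=\mu_k(z-D_{\rho_k})$, the inner sum is thus at most $C(\rho_kh+\min\{h,o_k\})$.

Moreover $h\ge c(\mu_k(z-B)-o_k)$. Distinguishing whether or not $o_k\ge\mu_k(z-B)/2$, we obtain
$$\operatorname{Var}'h'\le C(h+t)W,\qquad W(z)=\sum_k\frac{m_k}N\Big[\rho_k+\min\Big\{1,\frac{\mu_k(z-D_{\rho_k})}{\mu_k(z-B)+t}\Big\}\Big].$$

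Define $\bar W$ in the same way after rounding each $p_{ak}$ up to a multiple of $n^{-4}$. Then $W\le2\bar W$, and Lemma 12 gives $\int_Q\bar W\le C(q+n^{-2})N^{-1}\log n$. For given $N$ there are at most $\exp(CN\log^2n)$ possible functions $\bar W$. By (5) and a union bound, with probability at least $1-1/n$, all $F$ and $N$ satisfy
$$\sum_i\min\{1,\bar W/h_0\}(Z_i)\le C\frac{nq}N\log n+CN\log^2n.\tag{6}$$

*Cost of discretization.* On $Q$ put $\bar h=(h+h_0)/2+t$ and $\bar h'=(h'+h_0)/2+t$. The ratio $\bar h'/\bar h$ has mean one and is at least $c/n$. For $x\ge c/n$ we have both $-\log x\le C\log n$ and $x-1-\log x\le C(x-1)^2\log n$. Since $(h+t)h_0\le4\bar h^2$, it follows that
$$\log\bar h\le\mathbb E'\log\bar h'+C\min\{1,\bar W/h_0\}\log n.\tag{7}$$

*Discrete distributions.* Move the atoms of $F'$ to nearest grid points, round their weights up to multiples of $n^{-4}$, and replace $g(y)$ by $\sup_{|y'-y|\le n^{-2}}g(y')$. This produces a function $u\ge h'$ with $\int(u-h')\le Cn^{-2}$. For given $N$ there are at most $\exp(CN\log^2n)$ such functions.

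Let $\bar u=(u+h_0)/2+t$ on $Q$, and apply Markov's inequality to $\prod_i(\bar u/h_0)^{1/2}(Z_i)$. With probability at least $1-1/n$, all $N$ and $u$ satisfy
$$\sum_i\log(\bar u/h_0)(Z_i)\le2n\Big(\int\sqrt{\bar uh_0}-1\Big)+CN\log^2n.$$
The map $x\mapsto\sqrt{xh_0}$ is 1-Lipschitz for $x\ge h_0/2$. Therefore
$$\int\sqrt{\bar uh_0}-1\le-d_H^2\Big(\frac{h'+h_0}2,h_0\Big)+\frac Cn\le-\frac1{16}d_H^2(h',h_0)+\frac Cn.$$
Use $\bar h'\le\bar u$, take $\mathbb E'$, and use convexity of $d_H^2$. This gives
$$\mathbb E'\sum_i\log(\bar h'/h_0)(Z_i)\le-\frac n8d_H^2(h,h_0)+CN\log^2n.\tag{8}$$
Finally $\bar h\ge\sqrt{hh_0}$, so $\Lambda_n(F)\le2\sum_i\log(\bar h/h_0)(Z_i)$. Now combine (6)–(8). ∎

**PROOF.** (Lemma 4) Let $\nu=dF-dF'$ and suppose that $\|g*\nu\|\le\varepsilon$. It suffices to show that $\|F-F'\|\le\varepsilon^{1-o(1)}$ as $\varepsilon\to0$, uniformly in $F$ and $F'$.

On $Q$ we have $F-F'=\nu*1_{[0,L]^d}$, where $L$ is the side length of $Q$. Thus $\|F-F'\|^2\le C\int w^2|\hat\nu|^2$. The frequencies outside $[-\varepsilon^{-2},\varepsilon^{-2}]^d$ contribute at most $C\varepsilon^2$.

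Fix $\omega$, and let $P_1,P_2$ be the Taylor polynomials of degree $k$ of $\hat g(\omega+\cdot)$ and $\hat\nu(\omega+\cdot)$ at zero. As $g$ and $\nu$ have bounded supports, the remainders on $[-1,1]^d$ are at most $C^k/k!$, uniformly in $\omega$. They are at most $\varepsilon^{d+1}$ for some $k\ge m$ with $k=o(\log(1/\varepsilon))$.

Let $|P|$ be the largest modulus of a coefficient of $P$. Gelfond's lemma gives $|P_1||P_2|\le2^{2dk}|P_1P_2|$ (Bombieri and Gubler, 2006, Lemma 1.6.11). Expansion in Legendre polynomials gives $|P_1P_2|\le C^k\|P_1P_2\|_{L_2([-1,1]^d)}$. By (G1) we have $|P_1|\ge cw(\omega)$, and clearly $|P_2|\ge|\hat\nu(\omega)|$. Hence
$$w(\omega)|\hat\nu(\omega)|\le C^k\big(\|\hat g\hat\nu\|_{L_2(\omega+[-1,1]^d)}+\varepsilon^{d+1}\big).$$
Square and integrate over $[-\varepsilon^{-2},\varepsilon^{-2}]^d$. By Plancherel's theorem the result is at most $C^k\varepsilon^2=\varepsilon^{2-o(1)}$. ∎

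**Lemma 13** *Under (G2) there is a real Schwartz function $\psi$ with $\int\psi=0$ such that, for all small $r>0$, the functions $\psi_j(x)=\psi(x/r-j)$ with $j\in\mathbb Z^d$ and $rj\in K$ satisfy*
$$\int_{\mathbb R^d}\Big(\sum_ja_j\,g*\psi_j\Big)^2\asymp r^{2d+1}\sum_ja_j^2\quad\text{for all real }a_j,$$
$$\sum_j|\psi_j|\le C,\qquad\sum_j|g*\psi_j|\le Cr,\qquad\int_Q|g*\psi_j|\le Cr^{d+1}.$$

**PROOF.** The cone in (G2) contains a cube $\omega_0+[-2\pi,2\pi]^d$ that avoids the origin. Let $\hat\psi\ge0$ be smooth, even, supported in this cube and its reflection, and at least one on $\omega_0+[-\pi,\pi]^d$. The first integral equals
$$(2\pi)^{-d}r^d\int|\hat g(\omega/r)|^2\,\hat\psi(\omega)^2\,\Big|\sum_ja_je^{-ij\cdot\omega}\Big|^2d\omega.$$
Its order follows from (G2) and Parseval's identity.

Rapid decay of $\psi$ bounds $\sum_j|\psi_j|$. Together with $\int\psi=0$, it also gives
$$|g*\psi_j(z)|\le\int|g(z-x)-g(z-rj)||\psi_j(x)|\,dx\le Cr^d\Big[r+\Big(1+\frac{\operatorname{dist}(z-rj,\partial B)}r\Big)^{-2}\Big].$$
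For $l\ge1$, at most $Clr^{1-d}$ of our indices have $z-rj\in D_{lr}$. Summing over dyadic $l$ bounds $\sum_j|g*\psi_j|$. The volume bound for $D_{lr}$ gives the last estimate in the same way. ∎

**PROOF.** (Lemma 8) The $F_0$-mass of $z-\operatorname{int}B$ is lower semicontinuous in $z$. By (L2) and (L3) there is thus a closed ball $U\subset[0,S_0]^d$ around $x_0$ with $F_0\ge\sigma\otimes\lambda$ on $U$ and $h_0\ge c$ on $U+B$. Let $\chi$ be smooth with values in $[0,1]$, supported in $U$, and equal to one on a smaller ball $U'$ around $x_0$.

Put $\delta=\xi\delta_n$, where $\xi\in(0,1)$ is a constant to be chosen, and let $r$ be as in (1). Then $r/\delta$ tends to zero like a power of $n$. The constants below do not depend on $\xi$.

*Spreading the layers.* Take a maximal $3\delta$-separated set $\{s_i\}\subset E$ and put $I_i=[s_i-\delta,s_i+\delta]$. By (L2) the number of these intervals is of order $\delta^{\kappa-1}$. The same holds for the number within any fixed neighborhood of $\theta\cdot x_0$.

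We claim that there are polynomials $P_i$, with $|P_i|\le C$ on $I_i$, such that
$$\nu_i(ds)=1_{I_i}(s)\big(\delta^{-\kappa}ds-P_i(s)\sigma(ds)\big)$$
annihilates all polynomials of degree less than $d$.

If $\kappa=1$ and $d=2$, then $E$ is finite and $P_i=2/\sigma(\{s_i\})$ works for small $\delta$. If $\kappa<1$, transfer $\delta^{\kappa-1}\sigma|_{I_i}$ affinely to $[-1,1]$. The resulting measures have total mass in $[c,C]$ and give mass at most $Ct^{1-\kappa}$ to intervals of length $t$. All their weak limits are nonzero and atomless. Their Gram matrices of $1,s,\dots,s^{d-1}$ are therefore uniformly positive definite. So the moment equations have uniformly bounded polynomial solutions, which proves the claim.

The measure $\nu=\sum_i\nu_i$ has bounded total variation. It is the $d$-th derivative of a function $V$ supported in $\bigcup I_i$ with $|V|\le C\delta^{d-\kappa}$. Hence $\int V^2\le C\delta^{2d-\kappa}$. Put $\tau_*=\chi\cdot(\nu\otimes\lambda)$ and $u_*=g*\tau_*$. Then $|u_*|\le C$ and
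$$\hat u_*(\omega)=\frac{\hat g(\omega)}{2\pi}\int\hat\chi(\omega-s\theta)(is)^d\hat V(s)\,ds.$$

We have $|\hat g(\omega)||s|^d\le C(1+|\omega-s\theta|)^d$. Indeed, this follows from (G3) when $\omega$ or $-\omega$ lies in its cone, and otherwise $|\omega-s\theta|\ge c|s|$. Since $\hat\chi$ decays rapidly, Young's inequality gives
$$\|u_*\|^2\le C\int V^2\le C\delta^{2d-\kappa}.\tag{9}$$

*Fitting the noise.* Consider the $j\in\mathbb Z^d$ for which the ball with center $rj$ and radius $\delta/2$ lies in $U'\cap\{x:\theta\cdot x\in\bigcup I_i\}$. Their number is $M\asymp\delta^\kappa r^{-d}=\Gamma_n(\delta)$. Let $\tau_j$ have density $\delta^{-\kappa}\psi_j$ on this ball and zero elsewhere, and put $u_j=g*\tau_j$.

The truncation changes $\psi_j$ in $L_1$ by less than any power of $1/n$. Since $\delta^{-2\kappa}r^{2d+1}=1/n$, Lemma 13 gives
$$\Big\|\sum_ja_ju_j\Big\|^2\asymp\frac1n\sum_ja_j^2,\qquad\sum_j|u_j|\le Cr\delta^{-\kappa}\to0,\qquad\int\sum_j|u_j|\le Cr,\tag{10}$$
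and $\int u_j=O(1/n)$. All $u_j$ and $u_*$ vanish outside $U+B$, and on this set $h_0\asymp1$.

Fix a small constant $a>0$, and let $b$ be a sufficiently small multiple of $a$. For all signs $e_j$, the measure
$$F_0+a\tau_*+b\sum_je_j\tau_j$$
is nonnegative. Indeed, $F_0$ absorbs the terms $aP_i\sigma\otimes\lambda$, and the density $a\delta^{-\kappa}$ absorbs the last sum. Normalize this measure to obtain $F_e\in\mathcal F_0$.

Put $u_e=\sum_je_ju_j$. We may assume $|au_*|\le h_0/4$ and $|u_e|\le h_0/4$. Define
$$S_j=\sum_i(u_j/h_0)(Z_i)-n\int u_j,\qquad T=\sum_j|S_j|,$$
and define $S_*$ in the same way from $u_*$. Choose $e_j=\operatorname{sign}S_j$. Apply $\log(1+x)\ge x-x^2$, valid for $|x|\le1/2$, to each observation, and $\log(1+x)\le x$ to the normalizing constant. This gives
$$\Lambda_n(F_e)\ge bT+aS_*-2\sum_i(au_*/h_0)^2(Z_i)-2b^2\sum_i(u_e/h_0)^2(Z_i).\tag{11}$$

By (10), $\mathbb ES_j^2\asymp1$ and $\mathbb ES_j^4\le C$. Hölder's inequality then gives $\mathbb ET\ge c_1M$ with $c_1>0$. By the Efron–Stein inequality, (10) and (1),
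$$\operatorname{Var}T\le Cn\int\Big(\sum_j|u_j|\Big)^2\le Cnr^2\delta^{-\kappa}=o(M^2).$$

By (9) and the definition of $\delta_n$, $n\|u_*\|^2\le C\xi M$. Hence $S_*=O_p(\sqrt M)$, and by (5) the first sum in (11) is at most $C\xi M+o_p(M)$. Next apply (5) with $x=M$ to each of the $2^M$ sign vectors. With probability at least $1-(2/e)^M$, the second sum is at most $CM$ for all of them.

With probability tending to one we therefore have
$$\Lambda_n(\hat F_n)\ge\Lambda_n(F_e)\ge(c_1b/2-Cb^2-C\xi)M.$$
Choose first $b$ and then $\xi$ small. ∎

**Lemma 14**

*(a) Let $\mathcal G$ consist of the distribution functions of measures of mass at most one on a fixed bounded subset of $\mathbb R^2$, restricted to a fixed bounded set. Then $H_{[\,]}(\varepsilon,\sqrt{\mathcal G})\le C\varepsilon^{-1}\log^4(1/\varepsilon)$ for $\varepsilon\le1/2$.*

*(b) If $d=2$ and $B$ is a polygon, then $H_{[\,]}(\varepsilon,\{\sqrt{h_F}:F\in\mathcal F\})\le C_p\varepsilon^{-p}$ for every $p>1$.*

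**PROOF.** (a) After rescaling, the measures $\mu$ live on $[1/4,3/4]^2$ and their distribution functions $G$ on $[0,1]^2$. We may assume that the first marginal of $\mu$ is continuous. Indeed, every $G$ is an everywhere pointwise limit of such functions, and a finite union of brackets is closed under pointwise limits.

Let $N=2^J$. Divide $[0,1]$ into $N$ intervals on which $s\mapsto s+\mu\{x_1\le s\}$ has equal increments, and group them into dyadic blocks. Each of the $2^j$ blocks $I$ of level $j$ has length and marginal mass at most $2^{1-j}$. Put $a_I(z_2)=\mu(I\times[0,z_2])$.

Let $I_*$ be the interval containing $z_1$. The part of $[0,1]$ to its left is a disjoint union of at most $J$ blocks, each the left sibling of a block containing $z_1$. If $\sum'$ denotes summation over these blocks, then
$$\sum\nolimits'a_I\le G\le\sum\nolimits'a_I+a_{I_*}.$$

For $I$ of level $j$ put $\eta_I=2^{j/2}/N$. Round $\sqrt{a_I}$ down and up to the set $\{k\eta_I:k\ge0\}\cup\{2^{-l}:0\le l\le J\}$. Squaring gives monotone step functions $a_I^-\le a_I\le a_I^+$ with
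$$a_I^+-a_I^-\le3\eta_I\sqrt{a_I}+N^{-2}.$$
Each has $O(N2^{-j}+J)$ possible values, which makes $O(NJ)$ over all blocks.

Set $G^-=\sum'a_I^-$ and $G^+=\sum'a_I^++a_{I_*}^++N^{-2}$. Since $a_{I_*}\le2\eta_{I_*}^2$,
$$\big(\sqrt{G^+}-\sqrt{G^-}\big)^2\le\frac{(G^+-G^-)^2}{G^+}\le CJ\sum_I\frac{\eta_I^2a_I}{G^+}+CJ^2N^{-2},$$
where the sum runs over the blocks used at $z_1$, including $I_*$.

A block $I$ of level $j$ is used only for $z_1$ in a set of length at most $2^{2-j}$. There $G^+\ge N^{-2}+\sum_{I'\le I}a_{I'}$, the sum being over the blocks of level $j$ up to $I$. By (4), each level contributes at most $CJN^{-2}$ to $\int\sum_I\eta_I^2a_I/G^+$. The squared size of the bracket is thus at most $CJ^3N^{-2}$.

The bracket is specified by $O(NJ)$ numbers in $[0,1]$, namely the interval end points and the positions of the steps. Record each only up to a grid interval of length $N^{-4}$. This determines $G^\pm$ outside strips of total area $O(JN^{-3})$, on which we use the bounds 0 and 1. We obtain $\exp(CNJ^2)$ brackets of size $CJ^{3/2}/N$, which proves (a).

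(b) Partition $K$ and $Q$ into squares $P$ and $P'$ of a small fixed size, so that each $P'-P$ meets at most two edges of $B$, and two only if they are adjacent. For $x\in P$ and $z\in P'$, the function $1_B(z-x)$ either vanishes identically or equals $1\{Lx\le Lz+b\}$. Here $L$ is an invertible matrix and the inequality is coordinatewise.

In the second case, rescale both squares to unit size and let $\varphi_0>0$ be one value of $\varphi(z-x)$. Then $\varphi(z-x)/\varphi_0-1$ has a smooth periodic extension, any fixed number of whose derivatives are small if the squares are small. Its real Fourier series has the form $\sum_k\alpha_ku_k(z)v_k(x)$, where $|u_k|,|v_k|\le1$ and the $\alpha_k\ge0$ decrease faster than any power and sum to at most one.

The identity $2(1+uv)=(1+u)(1+v)+(1-u)(1-v)$ turns this into an expansion of $\varphi(z-x)$ with nonnegative factors. Consequently, on each $P'$, $h_F$ is a finite sum of series
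$$\sum_k\tilde\alpha_k\,\tilde u_k(z)\,G_k(Lz+b).$$
Here $0\le\tilde u_k\le1$, the $\tilde\alpha_k\ge0$ decrease faster than any power, and only the $G_k\in\mathcal G$ depend on $F$.

For any $\eta>0$, the terms with $k>C_\eta\varepsilon^{-\eta}$ sum to at most $\varepsilon^2$. Bracket the other terms by (a), and use
$$\Big(\sqrt{\textstyle\sum a_k}-\sqrt{\textstyle\sum b_k}\Big)^2\le\sum\big(\sqrt{a_k}-\sqrt{b_k}\big)^2.$$
This gives brackets of size $C\varepsilon$ whose number has logarithm at most $C_\eta\varepsilon^{-1-\eta}\log^4(1/\varepsilon)$. ∎

**PROOF.** (Lemma 1) In case (a), $\partial B$ consists of two segments joining the origin to $(a_1,0)$ and $(0,a_2)$, and an outer part $\partial^+B$. On each closed arc of $\partial^+B$ the outer unit normal $\mathbf n$ lies in the closed positive quadrant. In case (b), put $p(y)=d(3d+1)^2-\sum_j(y_j+3d)^2$. The faces of $B$ are then its intersections with the coordinate subspaces $\mathbb R^I$, and the intersections of these with the sphere $p=0$. All these surfaces meet transversally.

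*Conditions (G2) and (G3).* Consider the integral of a smooth amplitude times $e^{-iR\vartheta\cdot y}$ over a face of dimension $k$, where $|\vartheta|=1$. Away from the critical points of $\vartheta\cdot y$ on that face, integration by parts gains a factor $1/R$. It leaves integrals of the same form over the face and its boundary faces. An interior nondegenerate critical point contributes $O(R^{-k/2})$ by stationary phase, and exactly this order if the amplitude does not vanish there (Stein, 1993, Chapter VIII).

Iterating gives two conclusions, both uniform under small changes of $\vartheta$.

- If no closed face of positive dimension has a critical point, then $\hat g(R\vartheta)=O(R^{-d})$.
- Suppose that all critical points on such faces are interior and nondegenerate, and that exactly one lies on a face of dimension $d-1$. That point contributes a term of exact order $R^{-(d+1)/2}$ to $\hat g(R\vartheta)$, and all other terms are $O(R^{-(d+2)/2})$.

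In case (a), no normal is parallel to $(1,-1)$, which gives (G3). If $B$ is not a polygon, some interior point of an outer arc has positive curvature and a normal $\vartheta$ in the open quadrant. By convexity it is the only critical point for this $\vartheta$, which gives (G2).

In case (b), flat faces have no critical points when all $\vartheta_j\ne0$. A point $y$ is critical on the spherical face in $\mathbb R^I$ exactly when $(\vartheta_j)_{j\in I}$ is parallel to $(y_j+3d)_{j\in I}$. Since $0\le y_j\le2d$ on $B$, this is impossible for $|I|\ge2$ if $\vartheta\propto(1,2,\dots,2^{d-1})$. If $\vartheta\propto(1,\dots,1)$, each spherical face has a single nondegenerate critical point, at its center. This proves (G3) and (G2).

*Condition (G1).* If it fails, there is a sequence of frequencies $\omega=\omega^{(m)}$ with $|\partial^\alpha\hat g(\omega)|\le w(\omega)/m$ for $|\alpha|\le m$. Then
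$$\widehat{Pg}(\omega)=o(w(\omega))\tag{12}$$
for all polynomials $P=P^{(m)}$ with bounded degrees and coefficients. Pass to a subsequence along which $\omega_j\to\omega_j^*$ for $j\in I$ and $|\omega_j|\to\infty$ for $j\notin I$.

In case (b), take $P=p^{d+1}y^\alpha$. Then $Pg$ is the restriction to the orthant of $f=p_+^{d+1}y^\alpha\varphi\in C_c^d$. Integrate by parts once in each coordinate outside $I$. The Riemann–Lebesgue lemma and (12) give
$$\int_{y_I\ge0}f(y_I,0)e^{-i\omega_I^*\cdot y_I}\,dy_I=0\qquad\text{for all }\alpha,$$
where the integral means $f(0)$ if $I$ is empty. This is impossible, because polynomials are dense and $p(0)\varphi(0)>0$.

In case (a), if $I=\{1,2\}$, then all moments of $g(y)e^{-i\omega^*\cdot y}$ vanish, which is impossible. Otherwise put $f=P\varphi$ and use
$$i\omega_1\widehat{f1_B}(\omega)=\int_0^{a_2}f(0,y_2)e^{-i\omega_2y_2}dy_2-\int_{\partial^+B}f\,\mathbf n_1e^{-i\omega\cdot y}ds+\widehat{1_B\partial_1f}(\omega).\tag{13}$$

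If $I=\{2\}$, take $P=(a_1-y_1)y_2^j$. It vanishes on the vertical part of $\partial^+B$, and on the rest $y_1$ can serve as the variable of integration. So the last two terms of (13) tend to zero by the Riemann–Lebesgue lemma. By (12), all moments of $\varphi(0,y_2)e^{-i\omega_2^*y_2}$ on $[0,a_2]$ vanish, a contradiction. The case $I=\{1\}$ is symmetric.

Finally let $I$ be empty. Choose $\vartheta=\pm\omega/|\omega|$ with $\vartheta_1+\vartheta_2\ge0$. Let $y^*$ maximize $\vartheta\cdot y$ on $B$, and put $\ell(y)=\vartheta\cdot(y^*-y)$. Then $\ell(0)\ge\min(a_1,a_2)/\sqrt2$.

Along each outer arc, with unit tangent $\mathbf t$, we have $|\ell'|=|\vartheta\cdot\mathbf t|\ge c\ell$. If $\vartheta\cdot\mathbf n\ge0$, this follows from $\mathbf n\cdot(y^*-y)\le0$. Otherwise the angle between $\vartheta$ and $\mathbf n$ lies in $(\pi/2,3\pi/4]$, so $|\vartheta\cdot\mathbf t|\ge1/\sqrt2$.

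Take $P=\ell^5\prod_v|y-v|^2$, where $v$ runs over the end points of the outer arcs. On each outer arc, $f\mathbf n_1$ and $(\partial_1f)\mathbf n_2$ have the form $\ell^4f_1$, with $f_1$ bounded in $C^2$ and zero at the end points. Integrate twice by parts against $e^{\pm i|\omega|\ell}$ on the set where $\ell>0$. Each step loses at most two powers of $\ell$, and the first boundary terms vanish. Both oscillatory integrals are therefore $O(|\omega|^{-2})$.

Now multiply (13) by $i\omega_2$. Integrate its first term by parts, and apply the analogue of (13) in the second coordinate to its last term. We obtain
$$-\omega_1\omega_2\,\widehat{Pg}(\omega)=P(0)\varphi(0)+o(1).$$
Since $P(0)\ge c$, this contradicts (12). ∎

## References

Birgé, L., Massart, P., 1993. Rates of convergence for minimum contrast estimators. Probab. Theory Related Fields 97, 113–150.

Blei, R., Gao, F., Li, W.V., 2007. Metric entropy of high dimensional distributions. Proc. Amer. Math. Soc. 135, 4009–4018.

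Bombieri, E., Gubler, W., 2006. Heights in Diophantine Geometry. Cambridge University Press.

Carroll, R.J., Hall, P., 1988. Optimal rates of convergence for deconvolving a density. J. Amer. Statist. Assoc. 83, 1184–1186.

Chatterjee, S., 2014. A new perspective on least squares under convex constraint. Ann. Statist. 42, 2340–2381.

Donauer, S., Groeneboom, P., Jongbloed, G., 2009. Global rate results for the MLE in a class of deconvolution models. Statist. Probab. Lett. 79, 519–524.

Fan, J., 1991. On the optimal rates of convergence for nonparametric deconvolution problems. Ann. Statist. 19, 1257–1272.

Gao, F., Wellner, J.A., 2013. Global rates of convergence of the MLE for multivariate interval censoring. Electron. J. Stat. 7, 364–380.

Hall, P., Lahiri, S.N., 2008. Estimation of distributions, moments and quantiles in deconvolution problems. Ann. Statist. 36, 2110–2134.

Han, Y., Martínez León, U., Qian, J., 2026. Local statistical adaptation of the nonparametric maximum likelihood estimator in mixture models. arXiv:2612.29396.

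Kur, G., Gao, F., Guntuboyina, A., Sen, B., 2024. Convex regression in multidimensions: suboptimality of least squares estimators. Ann. Statist. 52; arXiv:2006.02044.

Le Cam, L., 1986. Asymptotic Methods in Statistical Decision Theory. Springer.

Li, J.Q., Barron, A.R., 2000. Mixture density estimation. Advances in Neural Information Processing Systems 12, 279–285.

Makovoz, Y., 1996. Random approximants and neural networks. J. Approx. Theory 85, 98–109.

Rousseau, J., Scricciolo, C., 2024. Wasserstein convergence in Bayesian and frequentist deconvolution models. Ann. Statist. 52; arXiv:2309.15300.

Stein, E.M., 1993. Harmonic Analysis. Princeton University Press.

Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer.

van de Geer, S., 2000. Empirical Processes in M-Estimation. Cambridge University Press.

Wang, X., Li, Z., 2026. Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728.
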